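# FIXED SPLITTING, BRANCHING PROCESSES, AND EQUALITY IN THE SEQUENTIAL CRAMÉR–RAO BOUND

Claude

*Autonomous unpublished manuscript*

In a model of Bernoulli trials, Lagnoux minimized the variance of the splitting estimator for a given average cost. We compare splitting with all adaptive algorithms that are unbiased, with finite mean running time and locally bounded variance, on an open set of parameters. None goes below her optimum, at any budget, and fixed splitting attains the sequential Cramér–Rao bound exactly. Our main result is a converse. Let finitely many unknown laws on finite sets be sampled in an adaptive order. An algorithm that attains the bound near a point where the estimated quantity is sensitive to each law must be a multitype Galton–Watson process. We apply this to the hitting probability of a finite Markov chain that can be killed at every state. Among algorithms that restart only from visited states, splitting with integer factors attains the bound everywhere, and all others miss it almost everywhere.

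## 1. INTRODUCTION

Crude simulation of an event of probability $P$ needs of the order of $1/P$ runs. Splitting reduces this effort by copying the trajectories that cross intermediate thresholds. Its analysis by branching processes is developed in Glasserman, Heidelberger, Shahabuddin, and Zajic [7] and in Lagnoux [9].

In the model of [9] there are $k=M+1$ stages. A trial at stage $i$ succeeds with probability $P_i$ and has average cost $h(P_i)$, and the target is $P=P_1\cdots P_k$. *Fixed splitting* runs $N$ trials at the first stage and answers each success at stage $i$ with $R_i$ trials at stage $i+1$. If $S_i$ counts the successes at stage $i$, the estimator is

$$\hat P=\frac{S_k}{NR_1\cdots R_{k-1}}. \tag{1}$$

Treating $N$ and the $R_i$ as real numbers, Lagnoux [9, Eq. (26)] finds that the least variance at average cost $C$ is

$$\frac{P^2}{C}\left[\sum_{i=1}^k\sqrt{h(P_i)\left(\frac1{P_i}-1\right)}\right]^2. \tag{2}$$

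This is an optimum within one family of algorithms, and there are many others. One can fix the effort at each stage (Garvels and Kroese [5]), fix the number of successes (Amrein and Künsch [1]), randomize the $R_i$ [11], or begin with a learning phase [12]. Lower bounds are also available for some families, such as the asymptotic bound of Webber, Aristoff, and Simpson [16] for weighted ensembles. Here we let each trial be chosen in any way from the earlier results. We require only unbiasedness, finite mean running time, and locally bounded variance on an open set of parameters.

The information inequality of Wolfowitz [17] then shows that (2) cannot be improved (Corollary 3.1). An algorithm is called *efficient* at a parameter value if that inequality is an equality there. We determine the efficient algorithms:

- For any finite collection of laws on finite sets, an algorithm that is efficient near a point where the target is sensitive to each law is a multitype Galton–Watson process, with an estimator affine in the counts. With $k$ laws, efficiency at $k+1$ suitably placed points already forces this (Theorem 4.1).
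- For the hitting probability of a finite Markov chain with killing at every state, consider the algorithms that restart only from visited states. Those that are efficient on an open set are exactly the splitting algorithms with integer factors (Theorem 4.2). All others are inefficient almost everywhere (Corollary 4.1).
- In the model of [9], fixed splitting has the least Laplace transform among unbiased algorithms that, for every parameter value, use on average no more trials at each stage (Proposition 5.1).

*Example 1.1:* Take $h=1$, $k=17$, and $P_i=1/5$, so that $P\approx1.3\times10^{-12}$. With $N=100$ and $R_i=5$, the average cost is $1700$ and the relative variance is $0.68$. This is exactly the minimum for that cost over all the algorithms above. Fixed effort with 100 trials per stage gives $1.04^{17}-1\approx0.95$.

*Remark 1.1:* Efficiency means that an algorithm makes the best use of the trials that it performs. It does not mean that these trials are well allocated; crude simulation is efficient in this sense. Reaching (2) requires both properties.

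The search for efficient sampling plans is classical when the data come from a single stream. For one coin, DeGroot [4] showed that only fixed-size and inverse sampling are efficient on the whole parameter range. See Bhat and Kulkarni [3] for one multinomial law, Trybuła [15] for processes with independent increments, and Bai [2] and Stefanov [14] for an observed Markov chain. In those problems, the plan only decides when to stop. Here it also decides what to sample, and we know of no earlier classification in this setting. We borrow the classical observation that efficiency imposes linear relations on the counts, and the path counting of Girshick, Mosteller, and Savage [6]. The new step is a semigroup argument that turns linear relations into a reproduction rule.

Section 2 sets up the model, and Section 3 gives the lower bound. The cases of equality are found in Section 4. Section 5 treats the Laplace transform, and Section 6 discusses the limits of the results.

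## 2. SAMPLING MODEL

There are $k$ dice, each with finitely many faces and at least two. Die $i$ shows face $s$ with unknown probability $\theta_{is}>0$. Let $D$ be the total number of faces, so that $\theta$ ranges over an open subset of an affine space of dimension $D-k$. For $\varphi\in\mathbb R^D$, we write $\varphi_i$ for the block belonging to die $i$. We call $\varphi$ *centered* at $\theta$ if $\theta_i\cdot\varphi_i=0$ for all $i$. The unit vectors of $\mathbb R^k$ and $\mathbb R^D$ are $u_i$ and $\varepsilon_{is}$, and $\mathbb N$ contains $0$.

A *history* $\eta$ is a finite sequence of pairs (die, face). After each history, a *plan* either stops or chooses a die to roll, possibly at random. An *algorithm* is a plan together with a real output $\delta$, drawn at the end from a law that depends on the history. These rules do not involve the true $\theta$. Internal random variables are covered by conditioning on the history.

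Let $c_{is}$ be the number of times that die $i$ has shown face $s$, and let $n_i=\sum_sc_{is}$. Unless a history is specified, these are the final counts. Put $m_i(\theta)=\mathbb E_\theta n_i$. The probability of a history $\eta$ is $\theta^{c(\eta)}=\prod\theta_{is}^{c_{is}(\eta)}$ times a factor free of $\theta$. Hence the *possible* histories, and the null sets, are the same for all $\theta$. Dice that are never rolled are discarded, so that $m_i>0$.

An algorithm is *regular* on an open set $U$ if all the $m_i$ are finite on $U$ and $\mathbb E_\theta\delta^2$ is locally bounded there. We write $g(\theta)=\mathbb E_\theta\delta$.

**Markov chains with killing.** Take a finite directed graph on $V\cup\{A\}$, with no edge leaving $A$, and a starting state $o\in V$. Assume that every $x\in V$ can be reached from $o$ and leads to $A$. Cycles are allowed. A trial from $x$ is a die whose faces are the edges $e=(x,y)$ and one more face $\dagger$, called failure. The edge probabilities $\theta_e=\theta_{xy}$ serve as coordinates.

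Let $Q=(\theta_{xy})_{x,y\in V}$, and let $G_x=(\mathrm{Id}-Q)^{-1}_{ox}$ be the mean number of visits to $x$. The probabilities $I_x$ of reaching $A$ before failure, and the target $P$, satisfy

$$I_A=1,\qquad I_x=\sum_y\theta_{xy}I_y,\qquad P=I_o,\qquad \frac{\partial P}{\partial\theta_{xy}}=G_xI_y>0. \tag{3}$$

A plan is *causal* if it rolls a die $x\ne o$ only after it has observed an edge into $x$. When the graph is a single path, we recover the *Bernoulli model* of [9]. Layered graphs give the model of Lagnoux and Lezaud [10].

Choose positive integers $(r_x)_{x\in V}$ such that $r_x$ divides $r_y$ for each edge $(x,y)$ inside $V$. *Integer splitting* starts $r_o$ trials at $o$. Each time such an edge $(x,y)$ is observed, it adds $r_y/r_x$ trials at $y$. Pending trials are performed in any order, and the output is

$$\hat P=\sum_x\frac{c_{xA}}{r_x}. \tag{4}$$

In the Bernoulli model, this is (1).

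## 3. LOWER BOUND ON THE VARIANCE

### 3.1. The Information Inequality

We need Wolfowitz's inequality for several populations. As Mendo [13] remarks, such a version is hard to find in the literature. We therefore include a proof, by the standard method of differentiability in quadratic mean (see [8]).

PROPOSITION 3.1: *Let an algorithm be regular on $U$, and let $\theta\in U$. There is a unique centered vector $\nabla g(\theta)$ such that the derivative of $g$ in any direction $\xi$ with zero block sums is $\xi\cdot\nabla g(\theta)$. Moreover,*

$$\operatorname{var}_\theta(\delta)\ge\sum_{i=1}^k\frac1{m_i(\theta)}\sum_s\theta_{is}\,(\nabla g(\theta))_{is}^2. \tag{5}$$

*Equality holds if and only if, for some $\varphi(\theta)$ centered at $\theta$,*

$$\delta=g(\theta)+\varphi(\theta)\cdot c\quad\text{almost surely.} \tag{6}$$

PROOF: Expectations are taken at $\theta$. We have $\mathbb Ec_{is}=m_i\theta_{is}$. For centered $\varphi$, the variable $\varphi\cdot c$ is a martingale with bounded increments, stopped at an integrable time. Thus, for centered $\varphi$ and $\varphi'$,

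$$\mathbb E(\varphi\cdot c)=0,\qquad \mathbb E[(\varphi\cdot c)(\varphi'\cdot c)]=\sum_im_i\sum_s\theta_{is}\varphi_{is}\varphi'_{is}. \tag{7}$$

Let $L_t=\prod(1+t\xi_{is}/\theta_{is})^{c_{is}}$ and $Z=\sum c_{is}\xi_{is}/\theta_{is}$. For small $t$, the plan stops under $\theta+t\xi$, so $\mathbb EL_t=1$. Hence

$$\mathbb E(L_t-1-\ln L_t)=-\sum_{i,s}m_i\theta_{is}\ln(1+t\xi_{is}/\theta_{is})=\tfrac12t^2\,\mathbb EZ^2+o(t^2).$$

The nonnegative variables $(L_t-1-\ln L_t)/t^2$ converge pointwise to $Z^2/2$. By Scheffé's lemma, they converge in $L^1$. They dominate $(\sqrt{L_t}-1)^2/t^2$, so $(\sqrt{L_t}-1)/t\to Z/2$ in $L^2$.

By regularity, $\delta(\sqrt{L_t}+1)$ is bounded in $L^2$. It converges pointwise, hence weakly, to $2\delta$. Taking the scalar product gives

$$\frac{g(\theta+t\xi)-g(\theta)}t=\mathbb E\left[\delta\,\frac{L_t-1}t\right]\longrightarrow\mathbb E(\delta Z).$$

Let $\varphi\cdot c$ be the orthogonal projection of $\delta-g(\theta)$ on the space $\{\varphi'\cdot c:\varphi'\text{ centered}\}$, which contains $Z$. By (7), $\mathbb E(\delta Z)=\sum_im_i\,\xi_i\cdot\varphi_i$. A centered vector is determined by its products with the directions $\xi$, so $(\nabla g)_i=m_i\varphi_i$. The right side of (5) is therefore the squared norm of the projection. ■

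The algorithm is *efficient at $\theta$* if equality holds in (5).

### 3.2. Optimization for a Given Budget

In the Markov model, $\nabla P$ equals $G_x(I_y-I_x)$ on the edge $(x,y)$ and $-G_xI_x$ on the failure face of $x$. Let $v_x=\sum_y\theta_{xy}I_y^2-I_x^2$. If a trial from $x$ has average cost $h_x>0$, the average cost of the algorithm is $C=\sum_xh_xm_x$. Proposition 3.1 and the Cauchy–Schwarz inequality give the following.

COROLLARY 3.1: *An algorithm that is regular and unbiased for $P$ on $U$ satisfies, at every point of $U$,*

$$\operatorname{var}(\delta)\ge\sum_x\frac{G_x^2v_x}{m_x}\ge\frac1C\left[\sum_xG_x\sqrt{h_xv_x}\right]^2. \tag{8}$$

*In the Bernoulli model, the last expression is (2).*

Write $P_i=e^{-y_i}$ and bound each term of (2) separately. For any fixed thresholds, we obtain

$$\frac{C\operatorname{var}(\delta)}{P^2}\ge(\ln P)^2\inf_{y>0}\frac{h(e^{-y})(e^y-1)}{y^2}.$$

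For $h=1$, the infimum is $1.5441\ldots$. Splitting with $P_i=1/5$ and $R_i=5$ gives $4/(\ln5)^2=1.5442\ldots$.

*Example 3.1:* At one prescribed point $(p_1,\dots,p_k)$, the value (2) can be attained for any $h$ and $C$. Let $p=\prod p_i$, and let $(m_i^*)$ give equality in the second inequality of (8) at this point. Put $N=m_1^*$ and $R_i=m_{i+1}^*/(p_im_i^*)$. Obtain $n_1$ from $N$, and then $n_{i+1}$ from $R_iS_i$, by unbiased random rounding. Output

$$\delta=p+\sum_i\frac{p}{p_im_i^*}(S_i-p_in_i). \tag{9}$$

For arbitrary true values $P_i$, we have $m_i=m_i^*\prod_{j<i}(P_j/p_j)$. Therefore

$$\mathbb E\delta=p+\sum_iP_1\cdots P_{i-1}(P_i-p_i)\,p_{i+1}\cdots p_k=P.$$

The estimator is unbiased everywhere, and it has the form (6) at the prescribed point. Its optimality depends on having guessed the parameters. This is why we ask for efficiency at more than one point.

## 4. CASES OF EQUALITY

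### 4.1. Branching Plans

Let $a$ and $b_{is}$ be vectors in $\mathbb N^k$. Start with $a_i$ tokens of type $i$. A roll of die $i$ uses one token of type $i$, and face $s$ brings the new tokens $b_{is}$. The stock after a history $\eta$ is

$$t(\eta)=a+\sum_{i,s}c_{is}(\eta)(b_{is}-u_i). \tag{10}$$

A *branching plan* is one that rolls die $i$ only when $t_i\ge1$ and stops exactly when $t=0$. Its tokens are the individuals of a multitype Galton–Watson process, explored in an arbitrary order. The mean matrix $B(\theta)$ has $i$th column $\sum_s\theta_{is}b_{is}$.

PROPOSITION 4.1: *Let a branching plan have finite $m_i$ on $U$. Then $B(\theta)$ has spectral radius less than $1$ on $U$. With any affine output $\delta=\delta_0+\ell\cdot c$, the algorithm is regular and efficient on $U$, and*

$$g(\theta)=\delta_0+\bar\ell(\theta)\cdot(\mathrm{Id}-B(\theta))^{-1}a,\qquad\text{where }\bar\ell_i(\theta)=\theta_i\cdot\ell_i. \tag{11}$$

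PROOF: The final stock is zero, so $m=a+Bm$. Hence $\bar a=\sum_{j\ge0}B^ja\le m$ is finite. Every die is used, so every type descends from the initial stock, and all coordinates of $\bar a$ are positive. Since $B^j\bar a\to0$, we get $B^j\to0$. Thus $m=(\mathrm{Id}-B)^{-1}a$, which gives (11).

Let $J=(\mathrm{Id}-B^{\top})^{-1}\bar\ell$ and $\varphi_{is}=\ell_{is}+J\cdot(b_{is}-u_i)$. This vector is centered, and $\varphi\cdot c=\ell\cdot c-J\cdot a$ by (10). This is (6). By (7), the second moment of $\delta$ is continuous on $U$. ■

Integer splitting is a branching plan with $a=r_ou_o$ and $B_{yx}=\theta_{xy}r_y/r_x$. This matrix is similar to $Q^\top$, so its spectral radius is less than $1$. Because the stock is nonnegative, the mean counts $m'$ up to any fixed time satisfy $m'\le a+Bm'$. They are therefore bounded, and we find $m_x=r_xG_x$ and $\mathbb E\hat P=P$.

It follows that **integer splitting is efficient for every $\theta$**, with variance $\sum_xG_xv_x/r_x$. The variance formulas [9, Eq. (20)] and [10, Eq. (12)] are thus equal to the information bound.

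We now turn to the converse.

THEOREM 4.1: *Let an algorithm be regular on $U$. Let $\theta,\theta^1,\dots,\theta^k\in U$, where $\theta^j$ differs from $\theta$ only in die $j$ and $g(\theta^j)\ne g(\theta)$. If the algorithm is efficient at these $k+1$ points, then its plan is a branching plan and its output is almost surely affine in $c$. In particular, it is efficient on all of $U$.*

Such points exist in every neighborhood of a point at which $g$ is sensitive to each die, in the sense that no block of $\nabla g$ vanishes.

PROOF: The output is affine by (6). We construct the tokens in three steps.

**Step 1: Linear relations.** Put $\lambda^j=\varphi(\theta^j)-\varphi(\theta)$. By (6), at every possible terminal history,

$$\lambda^j\cdot c=g(\theta)-g(\theta^j)\ne0.$$

For $i\ne j$, both $\varphi_i(\theta^j)$ and $\varphi_i(\theta)$ are orthogonal to $\theta_i$, so $\theta_i\cdot\lambda_i^j=0$. Taking expectations at $\theta$ then shows that $\theta_j\cdot\lambda_j^j\ne0$. Rescale the $\lambda^j$ so that

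$$\theta_i\cdot\lambda_i^j=\mathbf 1_{i=j}. \tag{12}$$

Let $\Lambda:\mathbb R^D\to\mathbb R^k$ have rows $\lambda^j$. Then $\Lambda c$ takes the same value $\gamma_0$ at all possible terminal histories.

**Step 2: A semigroup.** Call $W:\mathbb N^D\to[0,\infty)$ a *weight of type $\gamma\in\mathbb R^k$* if it is supported in $\{c:\Lambda c=\gamma\}$ and

$$\sum_cW(c)\,\vartheta^c=1\qquad\text{for all }\vartheta\in U. \tag{13}$$

We claim that each type has at most one weight. Consider the map

$$U\times\mathbb R^k\to\mathbb R^D,\qquad(\vartheta,y)\mapsto z=\ln\vartheta+\Lambda^\top y,$$

with the logarithm taken coordinatewise. Its differential at $(\theta,0)$ is $(\xi,y)\mapsto\xi/\theta+\Lambda^\top y$. By (12), the product of the $i$th block of this vector with $\theta_i$ is $y_i$. So the differential is injective, and it is bijective because the dimensions agree. The image of the map therefore contains an open set.

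On that set, (13) gives $\sum_cW(c)e^{z\cdot c}=e^{y\cdot\gamma}$. Two weights of type $\gamma$ thus have the same finite Laplace transform on an open set, and they coincide.

Let $\Gamma$ be the set of types that have a weight, and denote that weight by $W_\gamma$. The unit mass at $0$ has type $0$. A convolution of weights is a weight, so $\Gamma$ is an additive semigroup, and uniqueness gives

$$W_{\gamma+\gamma'}=W_\gamma*W_{\gamma'}.$$

Define $f:\Gamma\to\mathbb N^k$ by

$$f_j(\gamma)=\min\Big\{\sum_sc_{js}:W_\gamma(c)>0\Big\}.$$

The support of a convolution of nonnegative functions is the sum of their supports. Hence $f$ is additive. It extends to a group homomorphism $\Gamma-\Gamma\to\mathbb Z^k$ by $f(\gamma-\gamma')=f(\gamma)-f(\gamma')$.

**Step 3: Tokens.** Let $\eta$ be a possible history. Given $\eta$, the probability under $\vartheta$ of stopping with additional counts $c$ has the form $W(c)\vartheta^c$. The plan stops almost surely for all $\vartheta\in U$, so $W$ is a weight of type

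$$\gamma(\eta)=\gamma_0-\Lambda c(\eta).$$

Set $t(\eta)=f(\gamma(\eta))$ and $a=f(\gamma_0)$. Thus $t_j(\eta)$ is the least number of further rolls of die $j$ that the plan may make.

Suppose that the plan can roll die $i$ after $\eta$. Every extension $\eta_s$ of $\eta$ by a pair $(i,s)$ is then possible, and $\gamma(\eta)-\gamma(\eta_s)=\Lambda\varepsilon_{is}$. Consequently,

$$t(\eta_s)=t(\eta)-u_i+b_{is},\qquad b_{is}:=u_i-f(\Lambda\varepsilon_{is})\in\mathbb Z^k. \tag{14}$$

The vector $b_{is}$ does not depend on $\eta$, which gives (10).

The function $c\mapsto\sum_sW_{\gamma(\eta_s)}(c-\varepsilon_{is})$ is a weight of type $\gamma(\eta)$. By uniqueness, it equals $W_{\gamma(\eta)}$. Taking minima over the supports gives

$$t_j(\eta)=\mathbf 1_{i=j}+\min_st_j(\eta_s).$$

This shows that $t_i(\eta)\ge1$. Together with (14), it also shows that $\min_s(b_{is})_j=0$ for each $j$, so $b_{is}\in\mathbb N^k$.

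Finally, if the plan can stop at $\eta$, then $\gamma(\eta)=0$ and $t(\eta)=0$. Conversely, if $t(\eta)=0$, no die can be rolled, and the plan stops. It is therefore a branching plan, and Proposition 4.1 gives the last assertion. ■

*Example 4.1:* For one coin, the proof shows that one face brings no token. If the other brings none either, the sample size is fixed. If it brings one, we have inverse sampling. If it brings two or more, the plan fails to stop almost surely for some parameter values. This recovers DeGroot's list.

*Example 4.2:* The geometric scheme proposed in [9, Sect. 4.3] repeats each stage until it succeeds. This is a branching plan in which a failure returns its token. It estimates affine combinations of the $1/P_i$ efficiently. By the next theorem, it cannot estimate $P$ efficiently on any open set.

### 4.2. Uniqueness of Splitting

THEOREM 4.2: *In the Markov model of Section 2, let a causal algorithm be regular and unbiased for $P$ on $U$. Suppose that it is efficient on a nonempty open subset of $U$, or only at $k+1$ points as in Theorem 4.1. Then it is integer splitting, with output (4).*

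PROOF: By (3), an open set contains the required points. So the plan is a branching plan, the output is affine, and (11) holds on $U$. We regard all identities below as identities between rational functions of the $\theta_e$. The point $\theta=0$ is the one at which every trial fails. Let $T(\theta)=\mathrm{Id}-B(\theta)$.

**Step 1: The denominator.** By (11) and Cramer's rule, $P-\delta_0=\Delta/\det T$, where both polynomials have degree at most one in the variables of each die. Suppose that they had a common factor involving die $x$. After canceling it, neither would involve $x$, contrary to (3). The fraction is thus in lowest terms. Since $P\det(\mathrm{Id}-Q)$ is a polynomial,

$$\det T\quad\text{divides}\quad\det(\mathrm{Id}-Q). \tag{15}$$

On the segment from a point of $U$ to $0$, the matrix $Q$ is strictly substochastic, so $\det T\ne0$. There $B$ is nonnegative, and its spectral radius is an eigenvalue that varies continuously. It starts below $1$ and never equals $1$, so $B(0)^j\to0$. Since $B(0)$ has integer entries, it is nilpotent. Hence $T(0)^{-1}=\sum_jB(0)^j$ is a nonnegative integer matrix.

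**Step 2: Removing the failures.** For an edge $e$ leaving $x$, put

$$\alpha=T(0)^{-1}a,\qquad\beta_e=T(0)^{-1}(b_e-b_{x\dagger}).$$

These are integer vectors. At every possible history,

$$\tilde t:=T(0)^{-1}t=\alpha-n+\sum_ec_e\beta_e\ \ge\ t\ \ge\ 0. \tag{16}$$

The plan rolls $x$ only when $\tilde t_x\ge1$, and it stops exactly when $\tilde t=0$. Each failure lowers one coordinate of $\tilde t$ by one and leaves the others unchanged. Thus the plan stops whenever only finitely many rolls succeed.

We have $T(\theta)=T(0)(\mathrm{Id}-K(\theta))$, where column $x$ of $K$ is $\sum_{e\text{ leaving }x}\theta_e\beta_e$. If $\theta$ is restricted to an acyclic set of edges, then $\det(\mathrm{Id}-Q)=1$, so $\det T$ is constant by (15). Hence

$$\det(\mathrm{Id}-K(\theta))=1\quad\text{when $\theta$ is supported on an acyclic set of edges.} \tag{17}$$

The final relation $\tilde t=0$ lets us eliminate the failure counts from the output. With new coefficients, we write $\delta=\delta_1+\sum_e\ell_ec_e$. Define rational functions $J_x$ and $H_e$ by

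$$J_x=\sum_{e\text{ leaving }x}\theta_eH_e,\qquad H_e=\ell_e+\beta_e\cdot J. \tag{18}$$

Since $m=(\mathrm{Id}-K)^{-1}\alpha$, unbiasedness reads $P=\delta_1+\alpha\cdot J$. Both $P$ and $J$ vanish at $\theta=0$, so

$$\delta_1=0,\qquad P=\alpha\cdot J. \tag{19}$$

**Step 3: From a state to its edges.** We claim that, for a constant $r_x>0$,

$$J_x=I_x/r_x\quad\Longrightarrow\quad H_e=I_y/r_x\ \text{ for every edge }e=(x,y). \tag{20}$$

Differentiating the linear systems (18) and (3) gives

$$\frac{\partial J_x}{\partial\theta_e}=(\mathrm{Id}-K^\top)^{-1}_{xx}H_e,\qquad\frac{\partial I_x}{\partial\theta_e}=(\mathrm{Id}-Q)^{-1}_{xx}I_y.$$

The two diagonal entries equal $1$ at $\theta=0$, so they are nonzero rational functions. Thus $H_e=\rho I_y/r_x$, where the function $\rho$ is the same for all edges leaving $x$. Multiplying by $\theta_e$ and summing gives $J_x=\rho I_x/r_x$. Hence $\rho=1$.

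**Step 4: Use of causality.** If all rolls fail, the plan stops with $n=\alpha$. By causality, $\alpha=r_ou_o$ for some $r_o\in\mathbb N$. By (19), $r_o\ne0$ and $J_o=I_o/r_o$.

Let $o=x_0,\dots,x_j$ be a path of distinct states of $V$, with edges $e_1,\dots,e_j$. We show by induction on $j$ that there are positive integers $R_i$ such that

$$\beta_{e_i}=R_iu_{x_i}\quad(i\le j),\qquad J_{x_j}=\frac{I_{x_j}}{r_oR_1\cdots R_j}. \tag{21}$$

Assume this for $j-1$. Run the plan so that the first roll of $x_{i-1}$ gives $e_i$, for each $i\le j$, and all other rolls fail. The plan stops. By causality, the observed edges form an initial segment $e_1,\dots,e_i$. If $i<j$, then (16) and the induction hypothesis give $n_{x_i}\ge1$, so that $e_{i+1}$ is observed too, a contradiction. Thus $n=\alpha+\sum_{i\le j}\beta_{e_i}$. By causality again, $\beta_{e_j}$ vanishes outside $\{x_0,\dots,x_j\}$.

For $\theta$ supported on this path,

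$$\det(\mathrm{Id}-K)=1-\theta_{e_j}\sum_{i=0}^{j-1}\beta_{e_j}(x_i)\prod_{l=i+1}^{j-1}R_l\theta_{e_l}.$$

By (17), $\beta_{e_j}(x_i)=0$ for $i<j$. So $\beta_{e_j}=R_ju_{x_j}$, where $R_j=n_{x_j}\in\mathbb N$. Now (20) gives

$$\ell_{e_j}+R_jJ_{x_j}=\frac{I_{x_j}}{r_oR_1\cdots R_{j-1}}.$$

Evaluating at $\theta=0$ yields $\ell_{e_j}=0$. The right side is not identically zero, so $R_j\ne0$. This proves (21).

**Step 5: Identification.** Every state is the end of such a path. Hence $J_x=I_x/r_x$ for all $x$, with positive integers $r_x$. By (20), every edge $e=(x,y)$ satisfies

$$\ell_e+\sum_{z\in V}\beta_e(z)\frac{I_z}{r_z}=\frac{I_y}{r_x}. \tag{22}$$

The derivative of $(I_z)_{z\in V}$ with respect to $\theta_{xy}$ is $I_y(\mathrm{Id}-Q)^{-1}u_x$, and these vectors span $\mathbb R^V$. Therefore the functions $1$ and $I_z$, $z\in V$, are linearly independent.

Compare coefficients in (22). For $y\in V$, we get $\ell_e=0$ and $\beta_e=(r_y/r_x)u_y$. As $\beta_e$ is an integer vector, $r_x$ divides $r_y$. For $y=A$, we get $\ell_e=1/r_x$ and $\beta_e=0$. So $\tilde t$ is the stock of pending trials of integer splitting, and $\delta$ is (4). ■

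*Remark 4.1:* Divisibility makes $r$ constant around every cycle. If all the states of $V$ communicate, crude simulation is thus the only algorithm that satisfies the hypotheses of Theorem 4.2.

In the Bernoulli model, causality can be dropped.

PROPOSITION 4.2: *In the Bernoulli model, an algorithm that satisfies the hypotheses of Theorem 4.2, except possibly causality, is fixed splitting with positive integers $N,R_1,\dots,R_{k-1}$, applied to some ordering of the $k$ coins.*

PROOF: Steps 1 and 2 did not use causality. Index the edges by their coins, so that $K_{ji}=P_i\beta_i(j)$. By (17), $\det(\mathrm{Id}-K)$ is identically $1$.

Draw an arc $i\to j$ when $\beta_i(j)\ne0$. If this graph has a cycle, choose a shortest one, which has no chords, and set $P_i=0$ off it. The determinant becomes $1$ minus a nonzero monomial, which is impossible. So the graph is acyclic, and (19) expands as a finite sum over its paths:

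$$P_1\cdots P_k=\sum_{i_1\to\cdots\to i_q}\alpha(i_1)\,\beta_{i_1}(i_2)\cdots\beta_{i_{q-1}}(i_q)\,\ell_{i_q}\,P_{i_1}\cdots P_{i_q}.$$

In an acyclic graph, distinct paths have distinct vertex sets, so no terms cancel. Exactly one term is nonzero, and it visits all the coins. Relabel them so that it is $1\to\cdots\to k$.

There are no loops or backward arcs. Any further nonzero entry of $\alpha$, $\beta$, or $\ell$ would create a nonzero term of smaller degree. Therefore $\alpha=Nu_1$, $\beta_i=R_iu_{i+1}$ for $i<k$, $\beta_k=0$, and $\delta$ is (1). The numbers $N$ and $R_i$ are nonzero integers. They are positive because $n_1=N$ and $n_{i+1}=R_iS_i$. ■

COROLLARY 4.1: *In the Markov model, let a causal algorithm be regular and unbiased for $P$ on $U$. Unless it is integer splitting, the first inequality in (8) is strict at Lebesgue-almost every point of $U$.*

PROOF: The set $E$ of efficient points is measurable. Suppose that it has positive measure. By Fubini's theorem, for almost every $\theta\in E$ and every $x$, the slice of $E$ through $\theta$ obtained by varying die $x$ has positive measure. By (3), $P$ is not constant on that slice. So $E$ contains $k+1$ points as in Theorem 4.1, and Theorem 4.2 applies. ■

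*Remark 4.2:* The exceptional set can contain a hyperplane. In Example 3.1, suppose that $N,R_1,\dots,R_{k-2}$ are integers and that $R_{k-1}$ is not. Then (9) reduces to

$$\delta=p_k\hat P'+\frac{S_k-p_kn_k}{NR_1\cdots R_{k-1}},$$

where $\hat P'$ is the splitting estimator of $P_1\cdots P_{k-1}$. This has the form (6) whenever $P_k=p_k$. The plan is not a branching plan, since the rounding makes its decision to stop random. Hence the point $\theta^k$ cannot be omitted from Theorem 4.1.

## 5. LAPLACE TRANSFORM OF THE ESTIMATOR

The confidence bounds of [9] come from the Laplace transform of $\hat P$. This transform is also minimal, provided that the efforts are compared at all parameter values.

PROPOSITION 5.1: *In the Bernoulli model, fix positive integers $N,R_1,\dots,R_{k-1}$. Suppose that, at every point of $(0,1)^k$, an algorithm is unbiased for $P$ and satisfies $m_i\le N\prod_{j<i}R_jP_j$ for all $i$. Then, at every point and for every real $\lambda$,*

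$$\mathbb E(e^{\lambda\delta})\ge\mathbb E(e^{\lambda\hat P}).$$

PROOF: Put $y_k=\exp(\lambda/(NR_1\cdots R_{k-1}))$, and define backward

$$z_i=1-P_i+P_iy_i,\qquad y_{i-1}=z_i^{R_{i-1}},\qquad P_i'=P_iy_i/z_i.$$

Primes will refer to the parameter $(P_i')$. For any plan, the likelihood ratio of this parameter to $(P_i)$ is $L=\prod_iy_i^{S_i}z_i^{-n_i}$. We have $\mathbb E'\ln L=\sum_im_i'd_i$, where $d_i\ge0$ is the relative entropy of $\mathrm{Ber}(P_i')$ with respect to $\mathrm{Ber}(P_i)$. Jensen's inequality gives the usual entropy bound

$$\ln\mathbb E(e^{\lambda\delta})=\ln\mathbb E'(e^{\lambda\delta}/L)\ge\lambda P'-\sum_im_i'd_i. \tag{23}$$

For fixed splitting, the relations $n_{i+1}=R_iS_i$ give $L=e^{\lambda\hat P}z_1^{-N}$, so (23) is an equality. For the other algorithm, each $m_i'$ is no larger, so the right side of (23) is no smaller. ■

No algorithm in this class therefore has a better Chernoff bound than fixed splitting, for either tail.

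## 6. CONCLUSION

For fixed thresholds and regular unbiased algorithms, the variance (2) is the exact optimum at every budget. The branching structure of [9] is forced as soon as the information bound must be met on a set of parameters of positive measure. The same is true of the integrality of the $R_i$, which [9] lists as a weakness of the model. Noninteger factors can be made exactly efficient at a guessed parameter, but only on a null set of parameters in all.

These results concern exact equality. Other algorithms, such as fixed effort, approach the bound as the budget grows, and biased estimators are not covered. A stability version of Theorem 4.1 would say how close to a branching plan a nearly efficient plan must be. It also remains to treat infinite state spaces, and to remove from Theorem 4.2 the assumption that a trial can fail at every state.
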